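\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On optimal truncation of asymptotic expansions for maxima in the Gumbel domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distribution of a sample maximum can be expanded around the Gumbel law, but a fixed number of terms usually gives only logarithmic accuracy. We find the best uniform accuracy of the partial sums when their length may grow with the sample size $n$. The hazard rate is assumed to be analytic and regularly varying with index $p-1$ in a sufficiently wide sector. For Weibull-like tails, $p>0$, the least error is $n^{-\kappa(p)+o(1)}$ with an explicit $\kappa(p)>0$. This exponent equals $1$, the exponent of the accompanying law, if and only if $1/2\le p\le2$. For $p=0$, which covers log-Weibull tails and the scale of heavier tails of Piterbarg and Scherbakova, the least error is $\exp(-(\sigma+o(1))b_n/a_n)$. Here $a_n,b_n$ are the norming constants and $\sigma\approx1.082$ is universal.

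\emph{Keywords: Gumbel law, accompanying charges, Edgeworth expansion, optimal truncation, saddle point.}
\end{abstract}

\section{Introduction}

Consider the maximum $M_n$ of $n$ independent observations from a distribution function $F$ of the von Mises form
\[
1-F(t)=c\exp\Big(-\int_{t_0}^{t}\frac{ds}{f(s)}\Big),\qquad t\ge t_0,\quad f>0 .
\]
Define $b_n$ by $1-F(b_n)=1/n$, and put
\[
a_n=f(b_n),\qquad \lambda_n=b_n/a_n,\qquad G_n(x)=P(M_n\le a_nx+b_n).
\]
If $f'(t)\to0$, then $G_n(x)\to\Lambda(x)=\exp(-e^{-x})$, that is, $F\in MDA(\Lambda)$. The convergence is typically slow. For the normal law its rate is $1/\log n$, see \cite{Hall}.

Piterbarg and Scherbakova \cite{PS} discuss two ways to improve on $\Lambda$. One is the accompanying law
\[
B_n(x)=\Lambda(\gamma_n(x)),\qquad \gamma_n(x)=-\log\big(n(1-F(a_nx+b_n))\big).
\]
We have $G_n=(1-y/n)^n$ and $B_n=e^{-y}$ with $y=e^{-\gamma_n}$. Hence, by \cite{HW},
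\begin{equation}
n\|G_n-B_n\|\to2e^{-2}, \label{HW}
\end{equation}
where $\|\cdot\|$ is the supremum norm on $\mathbb R$. The other way is to add correction terms to $\Lambda$. Write $\gamma_n(x)=x+c_{n,2}x^2+c_{n,3}x^3+\dots$ near zero, and regard $c_{n,j}$ as a quantity of order $j-1$, as is done with cumulants in the Edgeworth series. In other words, define $Q_{n,k}$ and $E_{n,K}$ by
\begin{equation}
\Lambda\Big(\frac{\gamma_n(zx)}{z}\Big)=\sum_{k\ge0}Q_{n,k}(x)z^k\quad(z\text{ small}),\qquad E_{n,K}=\sum_{k<K}Q_{n,k}. \label{E}
\end{equation}
Thus
\[
Q_{n,0}=\Lambda,\qquad Q_{n,1}=c_{n,2}x^2\Lambda',\qquad Q_{n,2}=c_{n,3}x^3\Lambda'+\tfrac12c_{n,2}^2x^4\Lambda''.
\]
Each $E_{n,K}$ is $\Lambda(x)$ times a polynomial in $x$ and $e^{-x}$, and it is the distribution function of a charge (signed measure) of mass one. For the Weibull distribution, (\ref{E}) is the expansion in powers of $1/\log n$ that results from the series for $\gamma_n$ in \cite[Section 4.1.2]{PS}.

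The first approximation has a power rate, while the second is built of logarithmic terms. We ask whether this gap can be closed: \emph{can the expansion, cut at the best place, be as accurate as the accompanying law?} So we study
\[
\Delta_n=\inf_{K\ge1}\|G_n-E_{n,K}\| .
\]
This quantity involves all the derivatives of $f$, and we control them by assuming regular variation in a sector. For $p\ge0$ let
\[
\beta=\min\Big(\pi,\frac{\pi}{2|p-1|}\Big).
\]

\begin{definition}
The function $F$ satisfies condition $A(p)$ if, as $t\to\infty$,
\[
t/f(t)\to\infty\quad\text{and}\quad f(t)/f(t\zeta)\to\zeta^{p-1}\ \text{ for }|\arg\zeta|<\beta'.
\]
Here $\beta'=\beta$ if $1/2\le p\le2$, and otherwise $\beta'$ is some number in $(\beta,\pi]$. The second relation means that on every set $\{1/r<|\zeta|<r,\ |\arg\zeta|<\beta'-1/r\}$ the ratio extends holomorphically from the real axis for large $t$ and converges uniformly.
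\end{definition}

The condition gives $tf'(t)/f(t)\to1-p$, so $F\in MDA(\Lambda)$. It holds for the Weibull, gamma, normal, log-Weibull and lognormal laws, see Section 4.

For $p\notin[1/2,2]$ and $t>0$ put
\begin{equation}
u_p(t)=\frac{1-t\cos\beta+\operatorname{sgn}(p-1)\,t^p\sin\beta}{p\sqrt{1-2t\cos\beta+t^2}}\ \ (p>0),\qquad
u_0(t)=\frac{\frac\pi2t-\log t}{\sqrt{1+t^2}}. \label{u}
\end{equation}
Finally, let
\[
\sigma(p)=\begin{cases}1/p,&1/2\le p\le2,\\ \min_{t>0}u_p(t),&\text{otherwise},\end{cases}
\qquad\qquad \kappa(p)=p\,\sigma(p).
\]

\begin{theorem}\label{main}
Let $F$ satisfy $A(p)$.
\begin{enumerate}
\item If $p>0$, then $\Delta_n=n^{-\kappa(p)+o(1)}$. The exponent is $1$ for $1/2\le p\le2$, and $0<\kappa(p)<1$ for all other $p>0$.
\item If $p=0$, then $\Delta_n=\exp(-(\sigma(0)+o(1))\lambda_n)$ and $\lambda_n=o(\log n)$.
\end{enumerate}
In both cases every choice $K\sim\sigma(p)\lambda_n$ gives this accuracy. For $p>0$ this means $K\sim\kappa(p)\log n$.
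\end{theorem}

Numerically, $\kappa(1/3)\approx0.539$, $\kappa(3)\approx0.988$, $\kappa(4)\approx0.962$ and $\sigma(0)\approx1.082$.

Section 2 contains an estimate of the remainder for any growing $K$, from which Theorem \ref{main} follows. Earlier work is discussed in Section 3. Section 4 treats Weibull-like and log-Weibull-like tails. Section 5 treats the scale of \cite{PS}. The proofs of two lemmas and of the lower bound for the remainder are in the Appendix.

\section{Partial sums as accompanying charges}

Assume $A(p)$, let $n$ be large, and write $\lambda=\lambda_n$, $\sigma=\sigma(p)$ and $R_{n,K}=B_n-E_{n,K}$. Constants $C$ do not depend on $n$, $K$ or $x$. Introduce
\[
h_n(w)=\int_0^w\frac{f(b_n)\,dz}{f(b_n(1+z))},\qquad h(w)=\int_0^w(1+z)^{p-1}dz,
\]
and $H_n(w)=h_n(w)/w$, $H(w)=h(w)/w$. Then $H_n(0)=1$, and $H_n\to H$ locally uniformly in $|\arg(1+w)|<\beta'$. Since $\gamma_n(x)=xH_n(x/\lambda)$,
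\begin{equation}
Q_{n,k}(x)=(x/\lambda)^k\,[w^k]\,\Lambda(xH_n(w)), \label{Q}
\end{equation}
where $[w^k]$ denotes the Taylor coefficient at zero.

The size of the remainder is governed by the function
\[
U(w)=|w|\Re H(w)\quad\text{in the sector}\quad S=\{w:|\arg(1+w)|<\beta\}.
\]
This sector is starlike with respect to $0$, and $\Re h'>0$ in it. Moreover,
\begin{equation}
U(\rho e^{i\theta})=\int_0^\rho\Re h'(te^{i\theta})\,dt . \label{U}
\end{equation}
So $U$ increases along each ray from the origin as long as the ray stays in $S$. Denote by $V(\theta)$ the supremum of $U$ over the part of the ray $\arg w=\theta$ that lies in $S$.

\begin{lemma}\label{geom}
We have $\min_\theta V(\theta)=\sigma>0$ and $V(0)=\infty$. If $p\notin[1/2,2]$, then $p\sigma<1$ and the minimum is attained on finitely many rays. These rays leave $S$ at non-real points, which form a set $W$. For $w\in W$,
\begin{equation}
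h'(w)=i\Im H(w),\qquad wH'(w)=-\Re H(w),\qquad wh''(w)\ne-\Re H(w). \label{crit}
\end{equation}
\end{lemma}

\emph{Contours.} Let $0<s<\sigma$. Every ray contains a point of $S$ where $U>s$, and the inequality persists on a short circular arc through this point, centred at $0$. By compactness, the circle of directions can be divided into finitely many intervals, each served by one such arc. Join neighbouring arcs by radial segments. By (\ref{U}) we obtain
\begin{itemize}
\item[(a)] a Jordan curve $\Gamma\subset S$ around $0$ on which $U>s$.
\end{itemize}
If $p\notin[1/2,2]$, we can instead start with short segments of $\partial S$ centred at the points of $W$. On the closure of the set of remaining directions $V>\sigma$. The same construction then gives
\begin{itemize}
\item[(b)] a Jordan curve $\Gamma\subset\overline S\setminus\{-1\}$ around $0$ which follows $\partial S$ near $W$, with $U=\sigma$ on $W$ and $U>\sigma$ on $\Gamma\setminus W$.
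\end{itemize}
In both cases $H_n\to H$ uniformly on and inside $\Gamma$.

As $V(0)=\infty$, a small interval of directions around $\theta=0$ can be served by an arc of any large radius $v_\Gamma$. Fix two versions of $\Gamma$ with different $v_\Gamma$. Then there is $\delta>0$ such that for every $v\ge0$ one of the two versions satisfies
\begin{equation}
|w-v|\ge\delta(1+v),\qquad w\in\Gamma. \label{dist}
\end{equation}

\emph{The remainder for $x>0$.} Put $v=x/\lambda$ and $g(w)=\Lambda(xH_n(w))-1$. By (\ref{Q}), the residue of $g(w)(v/w)^K/(w-v)$ at zero is $1-E_{n,K}(x)$. Hence
\begin{equation}
R_{n,K}(x)=\frac1{2\pi i}\oint_\Gamma g(w)\Big(\frac vw\Big)^K\frac{dw}{w-v}+(B_n(x)-1)\,\mathbf I_{\{v>v_\Gamma\}}. \label{R}
\end{equation}
We shall use repeatedly that
\begin{equation}
y^Ke^{-sy}\le\Big(\frac K{es}\Big)^K\ \ (y,s>0),\qquad\text{in particular}\quad e^{-s\lambda}\le\Big(\frac K{es\lambda}\Big)^K. \label{el}
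\end{equation}

Take a contour of type (a) satisfying (\ref{dist}). For large $n$ we have $|w|\Re H_n(w)>s$ on $\Gamma$. Since $|e^{-z}-1|\le2|z|$ for $|z|\le1$, it follows that $|g(w)|\le2e^{-sy}$ with $y=x/|w|$. Also $|v/w|=y/\lambda$. If $v>v_\Gamma$, then
\[
1-B_n(x)\le e^{-\lambda h_n(v_\Gamma)}\le e^{-s\lambda}.
\]
By (\ref{el}), both terms of (\ref{R}) are therefore at most $C(K/(es\lambda))^K$ in modulus, for all $x>0$ and $K\ge1$.

The negative half-line contributes much less.

\begin{lemma}\label{left}
For large $n$ and all $K\ge1$,
\[
\sup_{x\le0}|R_{n,K}(x)|\le\big(C\lambda^{-1}\log^2(K+1)\big)^K.
\]
\end{lemma}

Since $s<\sigma$ is arbitrary, we have obtained the first assertion of the next theorem. The second is proved in Section \ref{lower}, using contours of type (b).

\begin{theorem}\label{rem}
Let $F$ satisfy $A(p)$, and let $K=K_n\to\infty$ at any speed. Then
\[
\|B_n-E_{n,K}\|^{1/K}\le(1+o(1))\frac{K}{e\,\sigma(p)\lambda_n}.
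\]
If $p\notin[1/2,2]$, this relation holds with equality.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{main}.} The function $1/f$ is regularly varying with index $p-1$. So Karamata's theorem \cite[Theorem 1.5.11]{BGT} gives $\lambda/\log n\to p$. For $K\sim\sigma\lambda$, Theorem \ref{rem} yields $\|R_{n,K}\|\le e^{-(\sigma+o(1))\lambda}$. Together with (\ref{HW}) this proves the upper bounds. The inequalities for $\kappa(p)$ are contained in Lemma \ref{geom}.

For every $K$ we have $E_{n,K}(0)=e^{-1}$, so
\[
\Delta_n\ge e^{-1}-(1-1/n)^n\sim1/(2en).
\]
This settles the case $1/2\le p\le2$.

Let $p\notin[1/2,2]$, and take $s>\sigma$ with $ps<1$. Then $1/n=o(e^{-s\lambda})$. By (\ref{HW}), it suffices to show that for any sequence $K_n$ we have $\|R_{n,K_n}\|\ge e^{-s\lambda}$ for large $n$. Passing to a subsequence, we may assume that $K_n$ tends to infinity or is constant. In the first case apply Theorem \ref{rem} and (\ref{el}). If $K_n=K$, then for fixed $x$, by (\ref{Q}),
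\[
\lambda^KR_{n,K}(x)\to x^K\sum_{j=1}^K\frac{x^j\Lambda^{(j)}(x)}{j!}\,[w^K](H(w)-1)^j .
\]
Here $\Lambda^{(j)}(x)\sim(-1)^{j-1}e^{-x}$ as $x\to\infty$, and $[w^K](H-1)^K=((p-1)/2)^K\neq0$. So the limit is nonzero for large $x$. Thus $\|R_{n,K}\|$ is at least of order $\lambda^{-K}$, which exceeds $e^{-s\lambda}$. \hfill$\square$

\section{Relation to earlier results}

Correction terms of fixed order are well studied. Nair \cite{Nair} found them for normal maxima, and Jia and Li \cite{JL} for the general error distribution. Under second and higher order regular variation they were obtained by de Haan and Resnick \cite{HR}, Cheng and Jiang \cite{CJ}, and Wang and Cheng \cite{WC}. These general results need much less smoothness than $A(p)$. For the Weibull tail with $p\ne1$, their remainders are powers of $1/\log n$.

Apart from \cite{PS}, the closest work is that of Zarfaty, Barkai and Kessler \cite{ZBK}. They generate corrections of arbitrary order from the Taylor series of $-\log(-\log F)$ at $b_n$, and write out the first two. Up to the replacement of $-\log F$ by $1-F$ this is the series (\ref{E}), so the series itself is not new. They also accelerate convergence by a nonlinear change of variable, as does Shekhawat \cite{Sh}; here the normalization stays linear. We know of no earlier determination of the exponent $\kappa(p)$, of the interval $[1/2,2]$, or of the constant $\sigma(0)$.

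Cutting a divergent series near its least term is a classical device, see \cite{Olver}. The idea of writing the remainder as a contour integral governed by distant saddle points is familiar from Berry and Howls \cite{BH}. In our problem the supremum over $x$ also has to be taken, and this is what produces the function $U$.

The supremum matters. By (\ref{Q}), for fixed $x$ and large $n$ the series $\sum_kQ_{n,k}(x)$ converges to $B_n(x)$. The lower bound in Theorem \ref{rem} comes from $x$ of order $K$.

\begin{remark}
Theorem \ref{main} concerns one partial sum used on the whole line. For $p>2$ the rate $1/n$ can be restored by cutting the charge off on the right.

Indeed, $\sin\beta>1/(p-1)$, so $S$ contains a disc $|w|\le r$ with $r>1/p$. On it $|g|\le2$ for $x\ge0$, and Cauchy's estimates give $|R_{n,K}(x)|\le C(pr)^{-K}$ for $0\le x\le\lambda/p$. Further, $1-B_n(\lambda/p)=o(1/n)$, because $h(1/p)>1/p$. Take $K$ to be a large multiple of $\log n$, and replace $E_{n,K}(x)$ by $1$ for $x>\lambda/p$. By Lemma \ref{left} and (\ref{HW}), the uniform error is then $O(1/n)$.
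\end{remark}

\section{Distributions with analytic tails}

\subsection{Weibull-like distributions}

Let $1-F(t)=Ct^\alpha(\log t)^{\alpha'}e^{-ct^p}$ for large $t$, where $c,p>0$. Then
\[
\frac1{f(t)}=cp\,t^{p-1}-\frac\alpha t-\frac{\alpha'}{t\log t},
\]
and $A(p)$ holds. The incomplete gamma function satisfies $\Gamma(a,z)\sim z^{a-1}e^{-z}$ in closed subsectors of $|\arg z|<3\pi/2$, see \cite{Olver}. Hence the gamma laws satisfy $A(1)$ and the normal law satisfies $A(2)$.

So the normal law lies exactly at the end of the interval where $\kappa=1$. Beyond this point the loss sets in more slowly than any power of $p-2$.

\begin{proposition}
As $p\downarrow2$, $\ 1-\kappa(p)=(4+o(1))^{-1/(p-2)}$.
\end{proposition}

\noindent\textbf{Proof.} Put $\mu=-\cos\beta$ and $\nu=\sin\beta$. For any $p>3/2$, the function defined by (\ref{u}) satisfies
\begin{equation}
1-p^2u_p(t)^2=\frac{\nu t^p\,\big(\nu t^{2-p}-J(t)\big)}{1+2\mu t+t^2},\qquad J(t)=2+2\mu t+\nu t^p. \label{id}
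\end{equation}
As $p\downarrow2$ we have $\mu\uparrow0$ and $\nu\to1$. Considering $t\le1$ and $t\geq1$ separately, we see that eventually $J(t)\ge2+2\mu$ for all $t$. So (\ref{id}) is positive only if $t\le(2+o(1))^{-1/(p-2)}$. The denominator is at least $\nu^2$, so (\ref{id}) is at most $t^2$. This gives the upper bound.

At $t=(2+\varepsilon)^{-1/(p-2)}$, with fixed $\varepsilon>0$, expression (\ref{id}) is equivalent to $\varepsilon t^2/(2+\varepsilon)$. This gives the lower bound. \hfill$\square$

\subsubsection{Example: the Weibull distribution}

For the exact Weibull tail the expansion reproduces even the constant in (\ref{HW}).

\begin{proposition}
Let $1-F(t)=e^{-ct^p}$, $t\ge0$, with $1/2\le p\le2$, and let $K=\lfloor\log n\rfloor$. Then
\[
\|B_n-E_{n,K}\|=O\Big(\frac1{n\sqrt{\log n}}\Big),\qquad n\|G_n-E_{n,K}\|\to2e^{-2}.
\]
\end{proposition}

\noindent\textbf{Proof.} By Lemma \ref{left} we need only consider $x>0$. Now $H_n=H$ and $\lambda=p\log n$. The function $g$ is bounded in $S$ and continuous up to $\partial S$, which for $\beta=\pi$ means the two banks of the cut. So $R_{n,K}(x)$ equals the integral in (\ref{R}) taken over $\partial S$.

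On $\partial S$ we have $w=te^{\pm i\beta}-1$ and $\Re w<0$, hence $|w-v|\ge|w|$. Also $U\ge1/p$ there. For $p>3/2$ this follows from Lemma \ref{geom}. For $1/2\le p\le3/2$ it holds because $pU=1-t^p\cos p\pi\ge1$.

If $p<2$, then $\mu=-\cos\beta>0$ and $d|w|/dt=(\mu+t)/|w|\ge\mu$. The substitution $y=x/|w|$ gives
\[
|R_{n,K}(x)|\le C\lambda^{-K}\int_0^\infty y^{K-1}e^{-y/p}dy=\frac{C(K-1)!}{\log^Kn}.
\]
If $p=2$, then $\Re H=1/2$ on $\partial S$, and by (\ref{el})
\[
|R_{n,K}(x)|\le C\Big(\frac x\lambda\Big)^Ke^{-x/2}\int_0^\infty\frac{dt}{(1+t^2)^{(K+1)/2}}\le\frac C{\sqrt K}\Big(\frac K{e\log n}\Big)^K .
\]
It remains to apply Stirling's formula and (\ref{HW}). \hfill$\square$

\subsection{Log-Weibull-like distributions}

Let $1-F(t)=Ct^\alpha\exp(-c\log^qt)$ for large $t$, where $c>0$ and $q>1$. Then $t/f(t)=cq\log^{q-1}t-\alpha$. So $A(0)$ holds, $\lambda_n\sim qc^{1/q}\log^{1-1/q}n$, and
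\[
\log\Delta_n\sim-\sigma(0)\,q\,c^{1/q}\log^{1-1/q}n .
\]
For the standard lognormal law, $z/f(z)$ is the normal hazard rate at $\log z$. Hence $A(0)$ holds, and $\log\Delta_n\sim-\sigma(0)\sqrt{2\log n}$.

\section{Accuracy along a scale in $MDA(\Lambda)$}

In the scale proposed in \cite{PS}, Weibull-like tails have Gumbel index $0$. Index $k\ge1$ corresponds to
\[
f(t)=Ct(\log_{(k)}t)^{-a},\qquad a>0,
\]
where $\log_{(k)}$ is the $k$-fold logarithm. All these functions satisfy $A(0)$. The case $k=1$ is the log-Weibull one. For $k\ge2$, integration gives $\log n\sim C^{-1}(\log b_n)(\log_{(k)}b_n)^a$, whence $\log_{(k)}b_n\sim\log_{(k)}n$. Theorem \ref{main} then gives
\[
\log\Delta_n\sim-\frac{\sigma(0)}{C}\,(\log_{(k)}n)^a .
\]
In particular, for $k\ge3$ no partial sum is accurate to any power of $1/\log n$.

One might hope to recover a power rate by choosing other coefficients. The next statement, which applies to every index $k\ge1$, shows that this is impossible with polylogarithmically many of them. Note that $E_{n,K}$ has the form (\ref{form}) with $d=2K$.

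\begin{proposition}
Let $F$ satisfy $A(0)$, and let $\lambda_n=O(\log^{1-\varepsilon}n)$ for some $\varepsilon>0$. Let
\begin{equation}
E_n(x)=\Lambda(x)\Big(1+\sum_{j=1}^{d}e^{-jx}P_{n,j}(x)\Big), \label{form}
\end{equation}
where the $P_{n,j}$ are arbitrary polynomials of degree less than $d=d_n$. If $\|G_n-E_n\|\le n^{-\eta}$ for some $\eta>0$ and all large $n$, then $\log d_n/\log\log n\to\infty$.
\end{proposition}

\noindent\textbf{Proof.} Put $y_m=E_n(m)/\Lambda(m)-1$ for $m=0,1,\dots$. As $|E_n|\le2$, we have $|y_m|\le7$. By (\ref{form}),
\[
\sum_{m\ge0}y_mz^m=\frac{N(z)}{D(z)},\qquad D(z)=\prod_{j=1}^d(1-e^{-j}z)^d,
\]
where $N$ is a polynomial of degree less than $d^2$.

For $|z|\le2$ we have $C^{-d}\le|D(z)|\le C^d$. Hence $|N|\le14C^d$ on $|z|=1/2$. The maximum principle for $N(z)/z^{d^2}$ then gives $|N|\le14C^d4^{d^2}$ on $|z|=2$. By Cauchy's estimate,
\[
|y_m|\le14C^{2d}4^{d^2}2^{-m}.
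\]
So $|1-E_n(m)|\le n^{-\eta}$ for some $m=O(d^2+\log n)$. Since $G_n\le B_n$, we get $1-B_n(m)\le2n^{-\eta}$, that is, $\gamma_n(m)\ge\eta\log n-O(1)$.

On the other hand, Potter's bound \cite[Theorem 1.5.6]{BGT} gives, for every $\delta>0$ and large $n$,
\[
\gamma_n(m)=\lambda h_n(m/\lambda)\le2\delta^{-1}\lambda(1+m)^\delta .
\]
Thus $m$ is at least of order $\log^{\varepsilon/\delta}n$, and $\delta$ is arbitrary. \hfill$\square$

\section{Appendix}

\subsection{Proof of Lemma \ref{geom}}

A ray with $|\theta|<\beta$ stays in $S$. On it $\Re h'(te^{i\theta})\sim t^{p-1}\cos((p-1)\theta)$, so $V(\theta)=\infty$. Also
\[
V(\pi)=\int_0^1(1-t)^{p-1}dt=1/p,
\]
which is infinite for $p=0$. This proves the lemma when $\beta=\pi$, that is, for $1/2\le p\le3/2$.

Let $\beta<\pi$, and put $\mu=-\cos\beta$, $\nu=\sin\beta$. The rays with $\beta<|\theta|<\pi$ leave $S$, transversally, at the points
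\[
w=\zeta-1,\qquad \zeta=te^{\pm i\beta},\quad 0<t<\infty .
\]
At such a point $h'(w)=\zeta^{p-1}$ is purely imaginary. Therefore, for $p>0$,
\[
p|w|\,U(w)=\Re\big((\bar\zeta-1)(\zeta^p-1)\big)=1-t\cos\beta-t^p\cos p\beta .
\]
As $p\beta=\beta+\frac\pi2\operatorname{sgn}(p-1)$, we obtain $V(\theta)=U(w)=u_p(t)$. Here we use formula (\ref{u}) for $3/2<p\le2$ as well. For $p=0$ the same conclusion follows from $\Re((-1-it)\log(it))=\frac\pi2t-\log t$. By (\ref{U}), $u_p>0$.

The rays $\theta=\pm\beta$ stay in $S$. If $p>3/2$, then $\Re h'(te^{i\beta})\sim(p-1)\nu t^{p-2}$, so $V(\pm\beta)=\infty$. If $p<1/2$, then
\[
V(\pm\beta)=\lim_{\rho\to\infty}\Re\big(e^{-i\beta}h(\rho e^{i\beta})\big).
\]
This limit is $\mu/p$ for $p>0$ and $\pi/2$ for $p=0$. In both cases it equals $u_p(\infty)$.

Now we minimize $u_p$. If $3/2<p\le2$, then $\mu\ge0$ and $t^{2-p}\le\max(1,t^p)$. So (\ref{id}) is negative, $u_p>1/p$, and $\min V=1/p$. In the other cases we have the following.
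\begin{itemize}
\item If $p>2$, then $u_p(0+)=1/p$ and $u_p(\infty)=\infty$. By (\ref{id}), $u_p(t)<1/p$ for small $t$.
\item If $0<p<1/2$, then $u_p(0+)=1/p$ and $0<\mu<1$. As $t\to\infty$, $pu_p(t)=\mu-\nu t^{p-1}+O(1/t)$.
\item If $p=0$, then $u_0(0+)=\infty$ and $u_0(1)<\pi/2=u_0(\infty)$.
\end{itemize}
So $u_p$ attains its minimum $\sigma$, which is strictly less than both $u_p(0+)$ and $u_p(\infty)$. Being real analytic, $u_p$ attains it at finitely many points. This proves everything except (\ref{crit}).

Let $w\in W$. The derivative of $U$ along $\partial S$ vanishes at $w$, and so does the radial derivative $\Re h'(w)$. Hence the angular derivative $-|w|\Im(wH'(w))$ vanishes too. Since $wH'=h'-H$, we get the first two relations in (\ref{crit}).

Suppose that $wh''(w)=-\Re H(w)$. We have $wh''=(p-1)h'(w)\,w/\zeta$, and this is real only if $\Re(w/\zeta)=0$, that is, $t=\cos\beta$. This forces $\beta<\pi/2$, so $p>2$. Put $m=\cos^{p-2}\beta\,\sin\beta$. At $t=\cos\beta$ we have $|w|=\sin\beta$ and
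\[
wh''=-(p-1)m,\qquad \Re H=\frac{u_p(t)}{|w|}=\frac{1+m\cot^2\beta}{p}.
\]
The denominator of $u_p$ is stationary at $t=\cos\beta$, so $u_p'(t)=0$ gives $m=1/p$. Our supposition becomes $\cot^2\beta=p(p-2)$, or
\[
\sin\beta=\frac1{p-1}=\frac{2\beta}{\pi}.
\]
This is impossible for $0<\beta<\pi/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{left}}

Choose $\eta\in(0,1)$ so that, for large $n$, the function $H_n$ is holomorphic in $|w|\le\eta$ and satisfies $|H_n(w)-1|\le|w|/\eta$ there. Let $x=-y\le0$. For $|w|\le\eta/(1+y)$ we have $|xH_n(w)-x|\le1$, so
\[
\Re e^{-xH_n(w)}\ge e^{y-1}\cos1\ge e^y/6 .
\]
Thus $|\Lambda(xH_n(w))|\le m(y):=\exp(-e^y/6)$ in this disc. By (\ref{Q}) and Cauchy's estimates,
\[
|Q_{n,k}(x)|\le m(y)\,q(y)^k,\qquad q(y)=\frac{y(1+y)}{\eta\lambda}.
\]

Define $y_1$ by $q(y_1)=1/2$. If $y\le y_1$, the series $\sum_k Q_{n,k}(x)$ converges to $B_n(x)$, and $|R_{n,K}(x)|\le2m(y)q(y)^K$. If $y>y_1$, then $|E_{n,K}(x)|\le2m(y)(2q(y))^K$, and by monotonicity
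\[
B_n(x)\le B_n(-y_1)\le m(y_1)=m(y_1)(2q(y_1))^K .
\]
In all cases
\[
|R_{n,K}(x)|\le3\Big(\frac2{\eta\lambda}\,\sup_{y\ge0}\,(1+y)^2\exp\Big(-\frac{e^y}{6K}\Big)\Big)^K .
\]
The substitution $y=\log(6K)+z$ shows that the supremum is at most $C\log^2(K+1)$. \hfill$\square$

\subsection{Proof of the lower bound in Theorem \ref{rem}}\label{lower}

Let $p\notin[1/2,2]$. Fix a point of $W$, and let $w_1,\dots,w_l$ be all the points of $W$ with the same modulus. Put $\tau=|w_1|/\sigma$, so that $\Re H(w_j)=1/\tau$. We evaluate (\ref{R}) at
\[
x=\tau K+\xi,\qquad0\le\xi\le1 .
\]
Let $v_0=\tau K/\lambda$, and take a contour of type (b) satisfying (\ref{dist}) with $v_0$ in place of $v$. Since $0\le v-v_0\le1/\lambda$, we have $|w-v|\ge\delta(1+v_0)/2$ on $\Gamma$ for large $n$. All estimates below are uniform in $\xi$.

\emph{The phase.} Put
\[
\psi(w)=-\tau H(w)-\log w,\qquad \psi_n(w)=-\tau H_n(w)-\log w .
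\]
The branch of the logarithm is immaterial, because $K$ is an integer. On $\Gamma$, with $y=\tau/|w|$,
\begin{equation}
\tau e^{\Re\psi(w)}=ye^{-yU(w)}\le\frac1{eU(w)}\le\frac1{e\sigma}. \label{max}
\end{equation}
Equality throughout requires $U(w)=\sigma$ and $y=1/\sigma$. So it holds exactly at $w_1,\dots,w_l$. By (\ref{crit}) and the identity $h''=2H'+wH''$,
\[
\psi'(w_j)=0,\qquad w_j^2\psi''(w_j)=-\tau w_jh''(w_j)-1\ne0 .
\]

On $\Gamma$ the functions $\Re H_n$ are bounded below by a positive constant. So $g=-e^{-xH_n}(1+O(e^{-cK}))$ with some $c>0$. Let $I(\xi)$ be the contour integral in (\ref{R}), and let $\Gamma_j\subset\Gamma$ be fixed short segments centred at the $w_j$. By (\ref{max}) and the uniform convergence of $\psi_n$, there is $\varepsilon>0$ such that
\begin{equation}
-\frac{1+v_0}{v^K}\,I(\xi)=\sum_{j=1}^l\int_{\Gamma_j}e^{K\psi_n(w)}\varphi_n(w)\,dw+O\Big(\Big(\frac{1-\varepsilon}{e\sigma\tau}\Big)^K\Big), \label{split}
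\end{equation}
where
\[
\varphi_n(w)=e^{-\xi H_n(w)}\,\frac{1+v_0}{w-v}.
\]
As $w_j$ is not real, the functions $\varphi_n$ are holomorphic and uniformly bounded in a fixed disc around $w_j$.

\emph{The saddle points.} By Hurwitz's theorem, $\psi_n'$ has a single simple zero $w_{n,j}$ near $w_j$, and $w_{n,j}\to w_j$. In a fixed neighbourhood of $w_j$ we can write
\[
\psi_n(w)=\psi_n(w_{n,j})-z_n(w)^2,
\]
where the $z_n$ converge uniformly to a conformal map $z$ with $z(w_j)=0$. We take $\Gamma_j$ so short that its image lies inside a disc around $0$ on which the inverse maps converge.

By (\ref{max}), $\Re z^2>0$ on $\Gamma_j\setminus\{w_j\}$. The images of the two halves of $\Gamma_j$ start from $0$ in opposite directions, so they lie in the two opposite sectors $|\arg(\pm z)|<\pi/4$. Hence, in the variable $z_n$, the path can be replaced by a fixed real segment around $0$ and two segments on which $\Re z_n^2$ exceeds a positive constant. Laplace's method gives
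\[
\int_{\Gamma_j}e^{K\psi_n}\varphi_n\,dw=A_{n,j}\big(e^{-\xi H(w_j)}+o(1)\big),
\]
where, with a suitable branch of the root,
\[
A_{n,j}=e^{K\psi_n(w_{n,j})}\sqrt{\frac{-2\pi}{K\psi''(w_j)}}\;\frac{1+v_0}{w_j-v_0}.
\]
The modulus of the last fraction is bounded away from $0$ and $\infty$. So $|A_{n,j}|^{1/K}\to1/(e\sigma\tau)$.

\emph{Absence of cancellation.} By (\ref{crit}), $i\Im H(w_j)=h'(w_j)$, and $h'$ is one-to-one on $\partial S\setminus\{-1\}$. So the numbers $H(w_j)$ are distinct, and the functions $e^{-\xi H(w_j)}$ are linearly independent on $[0,1]$. Therefore, with some $c'>0$ independent of $n$,
\[
\max_{0\le\xi\le1}\Big|\sum_jA_{n,j}e^{-\xi H(w_j)}\Big|\ge c'\max_j|A_{n,j}| .
\]
We have $v\ge v_0$ and $(1+v_0)^{1/K}\to1$. Thus (\ref{split}) gives
\[
\max_{0\le\xi\le1}|I(\xi)|^{1/K}\ge(1+o(1))\frac{v_0}{e\sigma\tau}=(1+o(1))\frac K{e\sigma\lambda}.
\]

Finally, $h(v_\Gamma)=U(v_\Gamma)>s$ for some $s>\sigma$. By (\ref{el}), the last term of (\ref{R}) is at most $(K/(es\lambda))^K$ in modulus, which is negligible. This completes the proof. \hfill$\square$

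\end{document}
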